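# Convergence of Generalized Temporal Difference Methods: A Proof without Martingales

Claude

*Autonomous unpublished manuscript*

## Abstract

A player who keeps to one strategy can learn the value of each position by adjusting a table of predictions after every game. Gurvits, Lin and Hanson introduced a large class of such learning rules, TD($C_{tk}$). They proved that a rule in this class converges with probability one if its mean update matrix is anti-stable. Their proof, like the shorter ones available today, obtains almost sure convergence from martingale theory. In this paper we obtain it from the triangle inequality. A telescoping sum of mean square errors shows that the error returns infinitely often to every ball around zero, that its steps shrink to zero, and that it travels only a finite distance outside the ball. These three facts force convergence. The proof gives the theorem in its most general form, and allows any deterministic learning rates that are square summable but not summable.

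## 1 Introduction

Suppose that a program plays the same game many times with a fixed strategy and keeps an estimate of the final payoff from each position. After each game, it moves the estimate for every position it visited toward the estimates for later positions, or toward the payoff itself. The games are walks on an absorbing Markov chain, and the rule is a *temporal difference* (TD) method. Since the program is trained only once, we want the estimates to converge on almost every run.

Sutton [13] defined TD($\lambda$). He and Dayan [3] studied its convergence in the mean, and Dayan and Sejnowski [4] studied its convergence with probability one. Gurvits, Lin and Hanson [6] allowed an arbitrary weight $C_{tk}$ on the difference between the predictions at times $t$ and $t+k$. Their main theorem [6, Theorem 3] says that, under a growth condition on the weights, the method converges with probability one whenever its mean update matrix is *anti-stable*, meaning that all its eigenvalues have positive real parts.

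The shortest proof known to us has two parts. It derives a conditional drift inequality for a quadratic Lyapunov function, and then it invokes the theorem of Robbins and Siegmund [12]. See Vidyasagar [14], or Nguyen et al. [9] for a recent and more general treatment. The almost sure part of the problem lies inside the cited theorem, whose proof constructs a supermartingale, stops it, and applies Doob's convergence theorem. Neri, Pischke and Powell [8] replace Doob's theorem by Ville's maximal inequality, but still construct the supermartingale. Pathwise treatments of linear recursions, such as that of Walk and Zsidó [15], take a strong law of large numbers as input.

We keep the Lyapunov norm and the telescoping of mean square errors, which goes back to Robbins and Monro [11]. We then finish with no supermartingale, stopping time, maximal inequality or law of large numbers. The only passage from expectations to sample paths is the fact that a nonnegative series with finite expectation is almost surely finite.

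Our last step is an excursion argument of a kind familiar in optimization. Alber, Iusem and Solodov [1] give a deterministic version, in which each increment is at most a constant times the learning rate. No such bound is available here, because walks can be arbitrarily long. The stochastic versions of Bertsekas and Tsitsiklis [2], Orabona [10], and Li and Milzarek [7] use martingale convergence to control the noise during an excursion. Our contribution is the observation that no cancellation in the noise is needed at this point. Outside a fixed ball, the expected *length* of a step is at most a constant times the learning rate times the *squared* error, and the telescoping sum already controls that quantity.

Section 2 fixes notation, and Section 3 computes the mean and size of one update. Section 4 proves the main theorem. The last two sections are applications and are not needed for that proof: Section 5 checks anti-stability for the standard methods, and Section 6 treats cumulative rewards. We use no result of [6].

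## 2 Notations and Basic Facts

As in the convergence theorem of [6], the chain is finite. Its non-absorbing states form the set $\mathcal N$, and each absorbing state $j$ has a terminal value $z_j$. The matrix $Q$ of transition probabilities within $\mathcal N$ has spectral radius less than 1, and we put $Q^\infty=0$. A walk $s(0),s(1),\dots$ starts in $\mathcal N$ with distribution $u$, a row vector, and is absorbed at time $\tau$. We put $s(t)=s(\tau)$ for $\tau\le t\le\infty$. The unit vector of state $i\in\mathcal N$ is $I_i$.

An *evaluation function* is a vector $V\in\mathbb R^{\mathcal N}$, extended to the absorbing states by $V(j)=z_j$. The true evaluation function is
$$V^*(i)=E(z_{s(\tau)}\mid s(0)=i).$$
The *error* of $V$ is $e=V^*-V$. It vanishes on the absorbing states.

We need three standard facts.

**Fact 1.** *For $i\in\mathcal N$ we have $\mathrm{prob}(s(t)=i)=(uQ^t)_i$. All moments of $\tau$ are finite.*

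The second statement follows from the first, since $Q^t$ decays geometrically.

**Fact 2.** *For $i\in\mathcal N$ and $1\le k\le\infty$,*
$$E\big(V(s(t+k))-V(s(t))\mid s(t)=i\big)=\big((I-Q^k)e\big)_i .$$

Write $V=V^*-e$. By the Markov property, the conditional mean of $V^*(s(t+k))$ is $V^*(i)$, and that of $e(s(t+k))$ is $(Q^ke)_i$.

**Fact 3 (Lyapunov).** *If the real matrix $A$ is anti-stable, there are an inner product and a number $c>0$ such that $\langle x,Ax\rangle\ge c\langle x,x\rangle$ for all $x$.*

The matrix $\exp(-tA)$ decays exponentially, so we may define
$$\langle x,y\rangle=\int_0^\infty(\exp(-tA)x)^T(\exp(-tA)y)\,dt .$$
Then
$$2\langle x,Ax\rangle=-\int_0^\infty\frac{d}{dt}\|\exp(-tA)x\|_2^2\,dt=\|x\|_2^2,$$
and any two norms in finite dimension are equivalent.

## 3 TD($C_{tk}$): The Update and Its Mean

Fix real weights $C_{tk}$ for $t\ge0$ and $1\le k\le\infty$. The value $k=\infty$ accommodates TD(1). Put
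$$\kappa(N)=\sum_{t<N}\sum_k|C_{tk}|.$$
Our only assumption on the weights is
$$E\,\kappa(\tau)^2<\infty. \tag{1}$$
By Fact 1, this holds under the condition $\kappa(N)=O(N)$ of [6], and more generally when $\kappa(N)=O(N^d)$ for some finite $d$.

**Definition 1.** The correction that a walk assigns to $V$ is
$$\Delta(V)=\sum_{t<\tau}\sum_k C_{tk}\,\big(V(s(t+k))-V(s(t))\big)\,I_{s(t)} . \tag{2}$$
Let the columns of a matrix $X$ represent the states in $\mathcal N$. Let $\alpha$ be a vector of learning rates, scaled at epoch $n$ by a number $a_n>0$. Starting from any fixed $w_1$, the TD($C_{tk}$) method computes
$$w_{n+1}=w_n+a_n\,\mathrm{Diag}(\alpha)\,X\,\Delta_n(X^Tw_n), \tag{3}$$
where $\Delta_1,\Delta_2,\dots$ come from independent walks.

This is the method of [6], where $a_n=1/n$ in the convergence theorem. That paper also lets a walk be cut off at time $l$ if $C_{tk}=0$ for $t+k>l$. Doing so leaves (2) unchanged.

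**Lemma 1.** *Assume (1), and let*
$$H=\sum_{t\ge0}\sum_kC_{tk}\,\mathrm{Diag}(uQ^t)\,(I-Q^k).$$
*There is a constant $K$ such that, for every fixed $V$ with error $e$,*
$$E\,\Delta(V)=He\qquad\text{and}\qquad E\|\Delta(V)\|_\infty^2\le K(1+\|e\|_\infty^2).$$

**Proof:** Every value of $V$ has modulus at most $\|z\|_\infty+\|e\|_\infty$. Hence the norms of the terms of (2) add up to at most $2\kappa(\tau)(\|z\|_\infty+\|e\|_\infty)$. By (1), this proves the inequality and lets us take expectations term by term. By Facts 1 and 2, the $(t,k)$ term, counted as zero when $t\ge\tau$, has mean $C_{tk}\mathrm{Diag}(uQ^t)(I-Q^k)e$. □

**Remark:** The terminal value may be observed with noise. Suppose that, given the walk, the noise has mean zero and uniformly bounded variance. Then (2) changes by the noise times a vector that is determined by the walk and has norm at most $\kappa(\tau)$. So Lemma 1 still holds.

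## 4 Convergence with Probability One

From now on the $a_n$ are deterministic positive numbers with
$$\sum_na_n=\infty\qquad\text{and}\qquad\sum_na_n^2<\infty. \tag{4}$$

**Theorem 1.** *Let $e_{n+1}=e_n-a_ng_n$ be random vectors in a finite-dimensional real space, with $e_1$ fixed. Suppose that, for an anti-stable matrix $A$, a constant $K$, and all $n$,*
$$E(g_n\mid e_n)=Ae_n\qquad\text{and}\qquad E(\|g_n\|^2\mid e_n)\le K(1+\|e_n\|^2). \tag{5}$$
*Then $e_n\to0$ with probability one.*

**Proof:** We use the norm of Fact 3, which changes only $K$. Let $m_n=E\|e_n\|^2$, which is finite by induction. Expanding the square gives
$$m_{n+1}\le m_n-2ca_nm_n+Ka_n^2(1+m_n).$$
For large $n$ we have $Ka_n\le c$, and so $ca_nm_n\le m_n-m_{n+1}+Ka_n^2$. This telescopes to
$$\sum_na_nm_n<\infty. \tag{6}$$

Fix $\varepsilon>0$, and let $\ell_n=a_n\|g_n\|$ be the length of step $n$. When $\|e_n\|>\varepsilon$, the Cauchy–Schwarz inequality gives
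$$E(\ell_n\mid e_n)\le a_n\sqrt{K(1+\|e_n\|^2)}\le La_n\|e_n\|^2,$$
where $L=\sqrt{K(\varepsilon^{-4}+\varepsilon^{-2})}$. Thus the $n$th terms of the three nonnegative series
$$\sum_na_n\|e_n\|^2,\qquad\sum_n\ell_n^2,\qquad\sum_n\ell_n\mathbf 1\{\|e_n\|>\varepsilon\}$$
have expectations at most $a_nm_n$, $Ka_n^2(1+m_n)$ and $La_nm_n$, respectively. By (4) and (6), all three series are almost surely finite.

Take a sample path on which they are finite. Since $\sum a_n=\infty$, the first series shows that $\|e_j\|\le\varepsilon$ for infinitely many $j$. For large $n$, let $j$ be the last such index with $j\le n$. By the triangle inequality,
$$\|e_n\|\le\varepsilon+\ell_j+\sum_{i>j}\ell_i\mathbf 1\{\|e_i\|>\varepsilon\}.$$
As $n\to\infty$, also $j\to\infty$. Then $\ell_j\to0$ by the second series, and the last term tends to zero as a tail of the third. Hence $\limsup\|e_n\|\le\varepsilon$ almost surely. Now take $\varepsilon=1,\frac12,\frac13,\dots$ □

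The main theorem follows at once.

**Theorem 2.** *Assume (1) and (4), and suppose that*
$$\bar A=X^T\mathrm{Diag}(\alpha)X\sum_{t\ge0}\sum_kC_{tk}\,\mathrm{Diag}(uQ^t)\,(I-Q^k)$$
*is anti-stable. Then the TD($C_{tk}$) method satisfies $X^Tw_n\to V^*$ with probability one.*

**Proof:** By (3), the error $e_n=V^*-X^Tw_n$ satisfies $e_{n+1}=e_n-a_ng_n$, where
$$g_n=X^T\mathrm{Diag}(\alpha)X\,\Delta_n(V^*-e_n).$$
The $n$th walk is independent of $e_n$, so Lemma 1 gives (5) with $A=\bar A$. Apply Theorem 1. □

Theorem 3 of [6] is the case $X=I$, $a_n=1/n$, $\kappa(N)=O(N)$, with one positive learning rate shared by all states. Theorem 2 also includes the extensions stated after it in [6]: polynomial growth of $\kappa$, any non-singular $X$, and a separate learning rate for each weight.

The result of [6] on stochastic difference equations follows in the same way.

**Corollary 1.** *Let $(A_n,B_n)$ be an independent sequence of matrix–vector pairs with uniformly bounded second moments. Suppose that $EB_n=0$ and $EA_n=A$, where $A$ is anti-stable. Then, with probability one, every solution of*
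$$e_{n+1}=(I-a_nA_n)e_n+a_nB_n$$
*tends to zero.*

**Proof:** For fixed $e_1$, the vector $g_n=A_ne_n-B_n$ satisfies (5). Since $e_n$ is an affine function of $e_1$, convergence from the origin and from each basis vector gives convergence from all starting points. □

**Remark:** With harmonic learning rates this is Theorem 2 of [6]. We have stated its hypotheses as they are used in the proof there: each pair is independent of the past, and the moment bound is uniform in $n$. Finiteness for each $n$ alone would not suffice. In one dimension, take $A_n=1$ and $B_n=\pm1/a_n$ with fair random signs. Then $e_{n+1}-(1-a_n)e_n=\pm1$, so $e_n$ cannot tend to zero.

**Remark:** Condition (5) concerns only the law of each single pair $(e_n,g_n)$. It does not prescribe the mean of $g_n$ given the whole history, which is what the supermartingale proofs use. Those proofs have other advantages: they can accommodate random learning rates or growing variances. Neither occurs in the theorem proved here.

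### 4.1 Projection

The proof of Theorem 1 uses the recursion only through the inequality
$$\|e_{n+1}\|\le\|e_n-a_ng_n\|,$$
and it works with any inner product that has the property in Fact 3. Convergence from a fixed starting point is therefore preserved if each update is followed by a map $F_n$ with $\|F_n(x)\|\le\|x\|$ in such a norm. This gives Corollary 3 of [6].

## 5 Anti-Stability for TD($\lambda$), TD($\lambda,\mu$), and TD($C_k$)

To apply Theorem 2 to a given method, we must check that $\bar A$ is anti-stable. Suppose that $C_{tk}=C_k$ and $\sum_k|C_k|<\infty$, so that (1) holds. Suppose also that $X$ is non-singular and the entries of $\alpha$ are positive. Then $\bar A=PH$, where $P=X^T\mathrm{Diag}(\alpha)X$ is symmetric and positive definite. For $|\zeta|\le1$ and real $\theta$, define
$$f(\zeta)=C_\infty+\sum_{k<\infty}C_k(1-\zeta^k),\qquad \varphi(\theta)=\mathrm{Re}\,f(\exp(\mathrm i\theta))=C_\infty+\sum_{k<\infty}C_k(1-\cos k\theta).$$

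Gurvits, Lin and Hanson approach anti-stability through Perron–Frobenius theory, cones of functions and the Cayley transform. We apply the classical Fourier formula for a Toeplitz form [5] along each walk. They also announce a necessary and sufficient condition, whose statement is missing from the copy of [6] available to us, so we do not claim the following criterion as new.

**Theorem 3.** *The following are equivalent.*

1. *$\varphi$ is nonnegative and not identically zero.*
2. *$PH$ is anti-stable for every symmetric positive definite $P$ and every $(Q,u)$ under which each state of $\mathcal N$ is visited with positive probability.*

**Proof:** Assume the first condition. Take a nonzero $x\in\mathbb R^{\mathcal N}$ and extend it by zero to the absorbing states. Put $y_t=x(s(t))$ and $Y(\theta)=\sum_{t<\tau}y_t\exp(\mathrm it\theta)$. For finite $k\ge0$,
$$\sum_ty_ty_{t+k}=\frac1{2\pi}\int_0^{2\pi}|Y(\theta)|^2\cos k\theta\,d\theta .$$
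By Fact 1 and the Markov property, $E\,y_t(y_t-y_{t+k})=x^T\mathrm{Diag}(uQ^t)(I-Q^k)x$. Hence
$$x^THx=E\sum_t\sum_kC_k\,y_t(y_t-y_{t+k})=E\,\frac1{2\pi}\int_0^{2\pi}\varphi(\theta)|Y(\theta)|^2\,d\theta .$$
With positive probability, $Y$ is a nonzero trigonometric polynomial and so has finitely many zeros in $[0,2\pi]$. The continuous function $\varphi\ge0$ is positive on some interval. Therefore $x^THx>0$.

Now let $PHv=\nu v$ for a complex vector $v\ne0$. Then $v^*Hv=\nu\,v^*P^{-1}v$. Splitting $v$ into real and imaginary parts shows that the left side has positive real part. Thus $\mathrm{Re}\,\nu>0$.

Conversely, assume the second condition. Take $P=I$, $u$ uniform, and $Q=rS$, where $S$ is the cyclic shift on $p$ states and $0\le r<1$. Then $H=f(Q)/(p(1-r))$. It follows that $\mathrm{Re}\,f(r\omega)>0$ for every root of unity $\omega$. Letting $r\to1$ and using the density of these roots gives $\varphi\ge0$. Taking $r=0$ shows that the mean of $\varphi$, which is $f(0)$, is positive. □

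The three families of [6] can now be checked directly.

- **TD($C_k$).** Here $C_k\ge0$ and $\sum_kC_k=1$, so $\varphi$ is nonnegative with mean 1. This includes TD($\lambda$) for $0\le\lambda\le1$.

- **TD($\lambda,\mu$) with $0\le\lambda,\mu<1$.** The weights are those for which $f(\zeta)=(1-\zeta)/((1-\lambda\zeta)(1-\mu\zeta))$. With $\zeta=\exp(\mathrm i\theta)$,
$$\varphi(\theta)=\frac{(1-\cos\theta)\,\big[1+\lambda+\mu-\lambda\mu(1+2\cos\theta)\big]}{|1-\lambda\zeta|^2\,|1-\mu\zeta|^2}.$$
The bracket is at least $1+\lambda+\mu-3\lambda\mu>0$.

- **TD($\lambda$) with $-1<\lambda<0$.** The same formula holds with $\mu=0$, and the bracket is $1+\lambda>0$.

In the boundary case $\lambda=1>\mu\ge0$, the error dynamic given in [6] corresponds to $C_k=-\mu^k$ and $C_\infty=1/(1-\mu)$. Then $f(\zeta)=1/(1-\mu\zeta)$ has positive real part. The case $\mu=1>\lambda$ is symmetric. All these methods therefore converge with probability one when every non-absorbing state can be visited. At $\lambda=\mu=1$ the weights are not summable, and neither the theorem of [6] nor Theorem 2 applies.

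## 6 Predicting Cumulative Outcomes

Suppose that each visit to a state $i\in\mathcal N$ also earns a reward $b(i)$, with $b=0$ on the absorbing states. Let $V^*$ be the expected total of the rewards and the terminal value. The difference in (2) is replaced by
$$\sum_{0\le j<k}b(s(t+j))+V(s(t+k))-V(s(t)).$$
When $V=V^*$, this has conditional mean zero given $s(t)$, by the Markov property. So Fact 2 holds for the new difference. Its modulus is at most a constant times $\tau+\|e\|_\infty$. Lemma 1 and Theorem 2 therefore hold with (1) replaced by $E\,\tau^2\kappa(\tau)^2<\infty$. By Fact 1, this condition is again satisfied whenever $\kappa$ grows polynomially.
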